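# When to Ask Again: Clustering From Partly Consistent Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering with a same-cluster oracle whose noise is partly permanent and partly fresh. Each item pair draws a hidden bias once, and its answers are independent coin flips with that bias. The learner must therefore choose between repeating a query and trying a new pair. For a fixed number of large clusters, we determine the optimal sample complexity, including its leading constant, down to an exponentially small error probability below which recovery is impossible. One polynomial-time algorithm attains this entire curve without knowing the bias distributions or the number of clusters. At moderate confidence, fully consistent and fully inconsistent oracles are equally hard, and no other oracle with the same single-answer statistics is harder. In particular, the perturbation that Gupta et al. (2024) use to test robustness can make clustering cheaper. At its largest, it improves the dependence on the gap from $1/(p-q)^2$ to $1/(p-q)$.

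## 1 INTRODUCTION

A learner must partition $n$ items by asking an oracle whether two of them share a cluster. The oracle says yes with probability $p$ if they do and $q$ if they do not. A *consistent* oracle repeats its first answer forever (Mazumdar and Saha, 2017). An *inconsistent* oracle samples every answer afresh (Davidson et al., 2014; Gupta et al., 2024).

Human experts plausibly lie in between. Taxonomists disagree with each other, but some pairs of specimens mislead nearly all of them. Gupta et al. (2024) simulate such an oracle in their last experiment. They add to each pair's answer probability a permanent perturbation drawn uniformly from $[-\eta,\eta]$. With $p=0.7$ and $q=0.3$, their algorithms start making errors once $\eta>0.1$.

We ask: *what does exact clustering cost with such an oracle, and when should a query be repeated?* Neither standard model poses this choice. A repeated query is worthless in the first, and exactly as good as a new one in the second. In between, it can be worth more or less than a new query, depending on the earlier answers. New pairs are also a finite resource.

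**Contributions and Results:** Let $\delta$ be the allowed error probability, and let $\lambda$ be the limit of $\ln(n/\delta)/n$.

**1)** In Section 3, we define a function $\Gamma$ through an optimization over stopping rules for a single pair. We show that $(\Gamma(\lambda)-o(1))\,n\ln(n/\delta)$ queries are necessary. No number of queries suffices when $\lambda$ exceeds an explicit threshold $\lambda^*$.

**2)** In Sections 4 and 5, we match this bound for every $\lambda<\lambda^*$ with an algorithm whose only inputs are $n$ and $\delta$. The two bias distributions may overlap, and may even have equal means.

**3)** In Section 6, we evaluate $\Gamma$ for the perturbed oracle. Large perturbations give a quadratic saving in the gap. In the experiment above, the optimal strategy changes abruptly at $\eta\approx0.124$, from never repeating a query to spending almost the whole budget on repetitions.

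**Related Work:** For consistent oracles with symmetric noise and $k$ clusters, the optimal order is $n(k+\ln n)/(p-q)^2$ up to an additive term (Mazumdar and Saha, 2017; Xia and Huang, 2022). For inconsistent oracles, Yun and Proutiere (2014) study fixed budgets, and Teo et al. (2026) characterize the limit $\delta\to0$ at fixed $n$. In these models, all same-cluster pairs have one error rate and all other pairs have another. Chen et al. (2023) allow pair-dependent error probabilities, but need all of them to be below $1/2$. We allow a constant fraction of misleading pairs and obtain the exact constant.

Stopping rules for populations of coins are studied by Chandrasekaran and Karp (2014) and Lee and Valiant (2021). Our reduction from adaptive algorithms to single-pair rules follows a simulation idea of the latter. At $\lambda=0$, our optimization reduces to an index in the sense of Gittins (1979). We show that this index does not determine the answer in general. Dorner and Hardt (2024) ask whether repetition pays in a different task, comparing classifiers.

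We borrow several other tools. Guessing an answer and then verifying it goes back to Chernoff (1959), and Lalitha and Javidi (2016) combine a short test with a rarely used long one. Our initialization uses Grothendieck's inequality as in Guédon and Vershynin (2016). The threshold $\lambda^*$ is a Chernoff exponent of the kind familiar from fully observed block models (Abbe and Sandon, 2015; Jog and Loh, 2015).

## 2 PROBLEM SETTING

Let $d(\cdot,\cdot)$ be the Bernoulli Kullback–Leibler (KL) divergence. For a cluster assignment $\rho:[n]\to[k]$, put $C_{ij}=\mathbf I\{\rho(i)=\rho(j)\}$.

**Definition 2.1** (Partly consistent oracle). *Let $F_0,F_1$ be distributions on $[0,1]$. Each pair $\{i,j\}$ independently draws a hidden bias $\theta_{ij}\sim F_{C_{ij}}$. Given the biases, all answers are independent, and those for $\{i,j\}$ are $\mathrm{Ber}(\theta_{ij})$.*

We call a pair's infinite answer sequence its *tape* $X$, and write $X^t$ for the first $t$ answers. A word $x$ with $y$ ones and $z$ zeros starts the tape with probability
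$$P_c(x)=\int\theta^y(1-\theta)^z\,dF_c(\theta),\qquad c\in\{0,1\}.$$
Put $p=P_1(1)$ and $q=P_0(1)$. Point masses give the inconsistent oracle. Distributions on $\{0,1\}$ give the consistent one.

We assume that $F_0\ne F_1$ and that $P_0,P_1$ are positive on the same words. The second condition holds whenever both distributions put mass on $(0,1)$, and for consistent oracles with $p,q\in(0,1)$. There is a constant $B$ with $P_c(x)\ge e^{-B|x|}$ for all possible words. Hence the log-likelihood ratio $\ell(x)=\ln(P_1(x)/P_0(x))$ satisfies $|\ell(x)|\le B|x|$.

Throughout, $F_0,F_1$ and $k\ge2$ are fixed and $n\to\infty$. The cluster sizes satisfy $n_a/n\to\pi_a>0$. The error probability $\delta<1/2$ may depend on $n$, and
$$L=\ln(n/\delta),\qquad \lambda_n=L/n\to\lambda\in[0,\infty).$$
Thus $\lambda=0$ covers every $\delta=e^{-o(n)}$.

**Definition 2.2** (Locally $\delta$-PAC algorithm). *An algorithm is locally $\delta$-PAC if it returns the correct partition with probability at least $1-\delta$ whenever each cluster $a$ has size within one of $n_a$. The probability includes the draw of the biases.*

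Such an algorithm may be tailored to $F_0,F_1$ and $(n_a)$. We denote its number of queries by $\tau$.

## 3 LOWER BOUND

A *probe* is a bounded, possibly randomized stopping time $\sigma\ge0$ for one tape. Its expected length is $T_c(\sigma)=\mathrm E_c[\sigma]$. Its information is $K_1(\sigma)=\mathrm E_1[\ell(X^\sigma)]$ on a same-cluster pair and $K_0(\sigma)=-\mathrm E_0[\ell(X^\sigma)]$ on any other pair. By the chain rule,
$$K_c(\sigma)=\mathrm E_c\sum_{t<\sigma}r_c(X^t),\qquad r_c(x)=d\big(P_c(1\mid x),P_{1-c}(1\mid x)\big).\tag{1}$$

A *design* assigns a probe $\sigma_{ab}=\sigma_{ba}$ to each pair of cluster labels. Moving an item from cluster $a$ to cluster $b$ changes only its pairs with those two clusters. This suggests defining
$$\mathrm{cost}=\frac12\sum_a\pi_a^2T_1(\sigma_{aa})+\sum_{a<b}\pi_a\pi_bT_0(\sigma_{ab}),$$
$$\mathrm{info}=\min_{a\ne b}\{\pi_aK_1(\sigma_{aa})+\pi_bK_0(\sigma_{ab})\},$$
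$$\Gamma(\lambda)=\inf\Big\{\frac{\mathrm{cost}}{\mathrm{info}}:\ \text{designs with }\mathrm{info}>\lambda\Big\}.$$
The constraint $\mathrm{info}>\lambda$ expresses that an item must collect $L$ nats from fewer than $n$ pairs.

**Theorem 3.1** (Lower bound). *Suppose $\delta\to0$ and $\Gamma(\lambda)<\infty$. Averaged over assignments with sizes $(n_a)$, every locally $\delta$-PAC algorithm satisfies*
$$\mathrm E[\tau]\ge(\Gamma(\lambda)-o(1))\,n\ln(n/\delta).$$

Permanent noise also limits the attainable confidence. Let $f_0,f_1$ be the densities of $F_0,F_1$ with respect to $\mu=F_0+F_1$. Define
$$h(s)=\int_{f_0f_1>0}f_1^{1-s}f_0^s\,d\mu,\qquad \psi_{ab}(s)=\pi_a\ln h(s)+\pi_b\ln h(1-s),$$
$$\lambda^*=\min_{a\ne b}\ \sup_{0<s<1}\big(-\psi_{ab}(s)\big)\in(0,\infty].$$

**Theorem 3.2** (Error floor). *If $\lambda>\lambda^*$, no locally $\delta$-PAC algorithm exists for large $n$.*

Both theorems are proved in Appendix A.

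**Remark 3.1** (The floor is abrupt). Lemma A.1 shows that $\Gamma(\lambda^*)<\infty$ whenever $\lambda^*<\infty$. The constant therefore stays bounded right up to the point where recovery becomes impossible.

## 4 ALGORITHM

A design can only be run once we know the clusters and the oracle, so `ProbeCluster` first estimates both roughly. It then verifies the estimated labels with an optimal design, in which each probe serves both of its endpoints. The few items that fail verification receive a more expensive test.

Set $m=\lceil\ln\ln\ln n\rceil$, $\gamma=(\ln n)^{-1/20}$ and $\beta=\sqrt{\ln n}/n$. If any step is undefined, the algorithm returns an arbitrary partition.

### 4.1 Rough Estimates

1. Put each pair in a graph $H$ independently with probability $\beta$. Query each pair in $H$ exactly $m$ times.
2. For each word $x$ with $0\le|x|\le m$, form the matrix
$$A^x_{ij}=\beta^{-1}\mathbf I\{\{i,j\}\in H\text{ and its tape starts with }x\}.$$
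Let $\hat M^x$ be its Frobenius projection onto the convex set $\mathcal M=\{U-V:U,V\succeq0,\ U_{ii},V_{ii}\le1\}$.
3. Let $\xi_i$ be the concatenation of the $i$th rows of all the $\hat M^x$, divided by $\sqrt n$. Call $i$ *central* if more than $\gamma n$ of the vectors $\xi_j$ lie within $2\gamma$ of $\xi_i$. Link central items whose vectors are within $6\gamma$. The connected components, with noncentral items added to the first one, define rough labels $\tilde\rho$ with proportions $\hat\pi$.
4. Let $\hat P_1$ and $\hat P_0$ be the empirical laws of the answers in $H$ within and across rough clusters. Put $\hat\ell=\ln(\hat P_1/\hat P_0)$.

### 4.2 Verification

5. Using $\hat\pi,\hat P_0,\hat P_1$, find a design $\hat\sigma$ of least estimated cost, with probes bounded by $m$ and estimated info at least $(1+2/m)\lambda_n$.
6. Run an independent copy of $\hat\sigma_{\tilde\rho(i)\tilde\rho(j)}$ on every pair outside $H$. Let $S_i(a)$ be the sum of $\hat\ell$ over the resulting words between item $i$ and rough cluster $a$.
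7. Confirm the label $a=\tilde\rho(i)$ if $S_i(a)-S_i(b)\ge(1+1/m)L$ for all $b\ne a$.

### 4.3 Repair

8. Mark each pair outside $H$ independently with probability $w=\min\{1,m\lambda_n\}$. Let $R_i(a)$ be the sum of $\hat\ell(X^m)$ over marked pairs between $i$ and rough cluster $a$.
9. For each unconfirmed item $i$, make the additional queries needed to compute $R_i$. Assign $i$ to a maximizer of $R_i$.

The running time is polynomial. Step 2 is a semidefinite program, for which Frobenius accuracy $1$ suffices. Step 5 is a linear program over mixtures of at most $2^{2^m}=O(\ln n)$ deterministic probes.

## 5 ANALYSIS

The rough estimates fail with superexponentially small probability. When they succeed, $\hat\ell$ is accurate enough for a likelihood-ratio bound to prevent wrong labels from being confirmed. Repair attains the exponent $\lambda^*$, and is needed so rarely that verification determines the expected cost. Appendix B gives the proofs.

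**Theorem 5.1** (Correctness and sample complexity). *Let $\lambda<\lambda^*$. For all sufficiently large $n$, `ProbeCluster` is locally $\delta$-PAC, and*
$$\mathrm E[\tau]\le(\Gamma(\lambda)+o(1))\,n\ln(n/\delta).$$

For $\delta\to0$, Theorems 3.1, 3.2 and 5.1 settle every finite $\lambda\ne\lambda^*$. To interpret the constant, define the best information rates $I_c=\sup_\sigma K_c(\sigma)/T_c(\sigma)$.

**Theorem 5.2** (The value of repetition).

1. *If $I_1\ge I_0/(k-1)$, or if all $\pi_a$ are equal, then $\Gamma(0)=1/(2\max\{I_1,I_0/(k-1)\})$.*
2. *Fix $0<q<p<1$. The consistent and inconsistent oracles have the same $\Gamma(0)$. No oracle with these values of $p,q$ has a larger one.*
3. *Let $\theta_c$ be the largest point in the support of $F_c$. If $\theta_1>\theta_0$, then $\Gamma(\lambda)\le1/(2d(\theta_1,\theta_0))$ for all $\lambda$.*

The probe behind part 3 is simple: if a pair's first answers are all yes, ask it many more times. One might expect such a pair to have nothing left to reveal. In fact, its further answers keep excluding even the largest bias available to a different-cluster pair.

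**Remark 5.1** (Clustering from consistency alone). Let $F_1$ be uniform on $[0,1]$ and let $F_0$ be the point mass at $1/2$. A learner that never repeats a query sees only fair coins. Nevertheless, $\lambda^*=\infty$, and $(\frac12+o(1))\,n\log_2(n/\delta)$ queries recover the clusters.

## 6 MODEL MISSPECIFICATION

We return to the oracle in eq. (5) of Gupta et al. (2024), with symmetric noise $p=1-q>1/2$. Here $F_1$ and $F_0$ are uniform on $[p-\eta,p+\eta]$ and $[q-\eta,q+\eta]$, where $0<\eta\le q$. Put $\Delta=p-q$ and
$$\varphi(t)=d(p+t,q+t).$$
Without perturbation, $\Gamma=1/(2\varphi(0))$, which is asymptotic to $1/(4\Delta^2)$ for small $\Delta$.

With perturbation, $h$ is the constant $(1-\Delta/(2\eta))^+$. Thus $\lambda^*=\infty$ for $\eta\le\Delta/2$. For larger $\eta$,
$$\lambda^*=\min_{a\ne b}(\pi_a+\pi_b)\,\ln\frac{2\eta}{2\eta-\Delta}.$$
The next two results hold for all $k$ and $\pi$, and are proved in Appendix C.

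**Theorem 6.1** (A quadratic saving). *Let $\eta=q$ and $D=-\ln(1-\Delta)$. For all $\lambda$,*
$$\frac1{4D}\le\Gamma(\lambda)\le\frac1{2D}.$$

For small $\Delta$, almost half of the pairs now give the wrong answer more often than the right one. Yet the constant falls from order $\Delta^{-2}$ to order $\Delta^{-1}$.

**Theorem 6.2** (A transition in the optimal strategy). *Let $p=0.7$ and $q=0.3$. Let $\eta_c\in(0.12,0.13)$ be the positive solution of $\varphi(\eta)=\varphi(0)$.*

1. *If $\eta<\eta_c$, then $\Gamma(0)=1/(2\varphi(0))$, attained by a design that never repeats a query. As $\lambda\to\infty$, $\Gamma(\lambda)$ tends to the strictly larger value $1/(2\varphi(\eta))$.*
2. *If $\eta_c\le\eta\le0.15$, then $\Gamma(\lambda)=1/(2\varphi(\eta))$ for all $\lambda$.*
3. *If $0.15<\eta\le0.3$, then $\Gamma(\lambda)\le1/(2\varphi(\eta))<1/(2\varphi(0))$ for all $\lambda$.*

Small perturbations are thus free at moderate confidence, but carry a cost when new pairs run out. Perturbations above $\eta_c$ help at every $\lambda<\lambda^*$. For two clusters and $\eta=0.3$, the constant drops from about $1.475$ to at most $0.979$, and the error floor is $\delta=3^{-n+o(n)}$.

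## 7 CONCLUSION

We determined the cost of exact clustering for oracles between the consistent and inconsistent models. Permanent differences between pairs can impose an error floor, but above that floor they can also save many queries.

The guarantees are asymptotic, and the required $n$ depends on the oracle. The algorithm's parameters were chosen for the proof rather than for practice. Unlike Gupta et al. (2024), we need clusters of linear size. Small clusters remain open, as does equality in the first bound of Theorem 6.2(3).

# Supplementary Material

## A ADDITIONAL DETAILS REGARDING THE LOWER BOUND

For $0<s<1$, let $h_m(s)=\sum_{|x|=m}P_1(x)^{1-s}P_0(x)^s$.

**Lemma A.1.** *We have $h_m(s)\to h(s)<1$ as $m\to\infty$. Moreover, $\Gamma(\lambda)<\infty$ for every finite $\lambda\le\lambda^*$.*

*Proof.* Rényi divergences on increasing $\sigma$-algebras converge to the divergence on the $\sigma$-algebra they generate (van Erven and Harremoës, 2014). The tape is generated from $\theta$ and determines it almost surely. By data processing in both directions, the tape laws have the same divergences as $F_1,F_0$. This proves the convergence, and $h(s)<1$ because $F_0\ne F_1$.

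Jensen's inequality gives $-\ln h_m(s)\le\min\{sK_1(m),(1-s)K_0(m)\}$. Let $J$ and $J'$ be the increasing limits of $\pi_aK_1(m)+\pi_bK_0(m)$ and $\pi_aK_0(m)+\pi_bK_1(m)$. They are positive, and are finite or infinite together. Since $-\psi_{ab}(s)\le\min\{sJ,(1-s)J'\}$, either $J=\infty$ or $J>\lambda^*$. Querying every pair $m$ times therefore gives $\mathrm{info}>\lambda$ for large $m$. □

### A.1 Proof of Theorem 3.1

We average the usual change of measure (Kaufmann et al., 2016) over alternatives. Let $\bar\tau$ be the average expected number of queries, which we may assume is finite.

Fix $a\ne b$. Draw $\rho$ uniformly among assignments with the given sizes, draw $i$ uniformly from cluster $a$, and move $i$ to $b$ to obtain $\rho'$. Given $\rho'$, the assignment $\rho$ is uniform over $n_b+1$ possibilities. Their partitions are distinct, and all are wrong under $\rho'$.

The event that the algorithm outputs the partition of $\rho$ thus has average probability at most $\delta/(n_b+1)$ under $\rho'$. Under $\rho$, its probability is at least $1-\delta$. By data processing and convexity, the average KL divergence between the two transcripts is at least
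$$(1-\delta)\ln\frac{n_b+1}{\delta}-\ln2=(1-o(1))L.\tag{2}$$

For any labels $a,b$, define a rule $\sigma_{ab}$ as follows. Draw $\rho$ uniformly, and then a uniform pair with labels $a,b$. Simulate the algorithm, using the given tape for this pair and independently generated tapes for all others. Let $\sigma_{ab}$ be the number of queries to this pair.

The event $\{\sigma_{ab}>t\}$ depends only on $X^t$ and independent randomness. So $\sigma_{ab}$ is a randomized stopping time, possibly unbounded. By construction,
$$\bar\tau=\sum_a\binom{n_a}2T_1(\sigma_{aa})+\sum_{a<b}n_an_bT_0(\sigma_{ab}).$$

Given the transcript so far, a pair of type $c$ with history $x$ answers yes with probability $P_c(1\mid x)$. By the chain rule, the average divergence bounded in (2) equals
$$(n_a-1)K_1(\sigma_{aa})+n_bK_0(\sigma_{ab}),$$
with $K_c$ defined by (1). Truncate the rules at a sufficiently large length. By monotone convergence, we obtain a design with
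$$\mathrm{cost}\le(1+o(1))\bar\tau/n^2,\qquad\mathrm{info}\ge(1-o(1))\lambda_n.$$

If $\lambda=0$, the inequality $\mathrm{cost}\ge\Gamma(0)\,\mathrm{info}$ finishes the proof. If $\lambda>0$, mix in, with probability $\zeta$, a fixed design having $\mathrm{info}>\lambda$. Info is concave under mixing, so the mixture has $\mathrm{info}>\lambda$ for large $n$. Hence $(1+o(1))\bar\tau/n^2+O(\zeta)\ge\lambda\Gamma(\lambda)$. Let $\zeta\to0$. □

### A.2 Proof of Theorem 3.2

Choose $a,b$ attaining $\lambda^*<\infty$, and fix $\rho,\rho'$ as above. Even a learner that sees every bias must distinguish $Q=F_1^{\otimes(n_a-1)}\otimes F_0^{\otimes n_b}$ from the product $Q'$ with $F_0,F_1$ exchanged. Therefore $2\delta\ge\int\min(dQ,dQ')$.

Restrict the integral defining $h$ to $\{|\ln(f_1/f_0)|\le N\}$, and call the resulting exponent $\psi_N$. By Dini's theorem, $\psi_N\to\psi_{ab}$ uniformly on $[0,1]$. Fix $N$ with $\min\psi_N>-\lambda$, and let $s$ be a minimizer.

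Let $\tilde Q$ be proportional to $dQ^{1-s}dQ'^s$, with every coordinate restricted in the same way. With $Z=\ln(dQ'/dQ)$,
$$2\delta\ge e^{n\psi_N(s)+o(n)}\,\mathrm E_{\tilde Q}\min\{e^{-sZ},e^{(1-s)Z}\}.$$
Under $\tilde Q$, the variable $Z$ is a sum of independent bounded terms, and $Z/n\to\psi_N'(s)$ in probability. Minimality on $[0,1]$ gives $-s\psi_N'(s)\ge0$ and $(1-s)\psi_N'(s)\ge0$. The expectation is thus at least $e^{-o(n)}$. This contradicts $\delta=e^{-\lambda n+o(n)}$. □

## B ADDITIONAL DETAILS REGARDING THE ANALYSIS

We write $\varepsilon_n$ for any quantity that is $O((\ln n)^{-\alpha})$ for some $\alpha>0$. By our choice of $m$, multiplying such a quantity by $e^{O(m)}$ gives another one. All bounds are uniform over the assignments in Definition 2.2.

### B.1 Accuracy of the Rough Estimates

**Lemma B.1.** *With probability $1-\exp(-\Omega(n(\ln n)^{1/10}))$, the following hold:*

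1. *Every degree in $H$ is at most $\gamma n$.*
2. *There are $k$ rough clusters and, after renaming them, at most $\gamma n$ items are mislabeled.*
3. *For all $|x|\le m$ and $c\in\{0,1\}$, $|\hat P_c(x)-P_c(x)|\le\varepsilon_nP_c(x)$.*

*Proof.* The first claim fails with probability at most $n2^n\beta^{\gamma n}$, which is small enough.

Let $M^x_{ij}=P_{C_{ij}}(x)$. Then $M^x=P_0(x)\mathbf 1\mathbf 1^\top+(P_1(x)-P_0(x))C$. This lies in $\mathcal M$, because $\mathbf 1\mathbf 1^\top$ and $C$ are positive semidefinite with unit diagonal.

Fix $u,v\in\{\pm1\}^n$. Apart from a diagonal contribution of size at most $n$, the quantity $u^\top(A^x-M^x)v$ is a sum of $\binom n2$ independent centered terms. Each is bounded by $2/\beta$ and has variance at most $4/\beta$. By Bernstein's inequality,
$$|u^\top(A^x-M^x)v|\le\gamma^4n^2\tag{3}$$
except with probability $\exp(-\Omega(\gamma^8\beta n^2))$. Since $\gamma^8\beta n^2=n(\ln n)^{1/10}$, we can take a union bound over all $u,v,x$. Bilinearity extends (3) to $u,v\in[-1,1]^n$. Assume it holds.

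Grothendieck's inequality implies $|\langle Y,U\rangle|\le2\max_{u,v\in\{\pm1\}^n}u^\top Yv$ whenever $U\succeq0$ has diagonal at most $1$. Together with the projection property, it gives
$$\|\hat M^x-M^x\|_F^2\le\langle A^x-M^x,\hat M^x-M^x\rangle\le8\gamma^4n^2.$$
Let $\bar\xi_a$ be the vector that step 3 would assign to items of cluster $a$ if it used $M^x$. Then $\sum_i\|\xi_i-\bar\xi_{\rho(i)}\|^2=O(2^m\gamma^4n)$. For large $n$, all but $\gamma n$ items are therefore within $\gamma$ of their own center. Call these items good.

Moments determine a distribution on $[0,1]$, so $P_0(x)\ne P_1(x)$ for some fixed word. The centers are thus separated by a positive constant. Every good item is central. Every central item is within $2\gamma$ of a good item, hence within $3\gamma$ of a center. Step 3 therefore produces one component per center and labels every good item correctly.

Finally, $\hat P_c(x)$ is the ratio of the sums of $A^x$ and $A^\emptyset$ over entries of rough type $c$. These $\Theta(n^2)$ entries form $k$ disjoint rectangles, and at most $2\gamma n^2$ of them have the wrong true type. Equation (3) gives $|\hat P_c(x)-P_c(x)|=O(\gamma)$. Possible words have probability at least $e^{-Bm}$, and impossible words never occur. The third claim follows. □

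### B.2 Proof of Theorem 5.1

The algorithm always makes at most $mn^2$ queries. Failure of Lemma B.1 therefore contributes $o(\delta)$ to the error and $o(1)$ to the expected cost.

Condition on an outcome of steps 1–4 satisfying the lemma. The tapes outside $H$ remain independent with their original laws, and $|\hat\ell-\ell|\le\varepsilon_n$. For any probe bounded by $m$, the estimated and true values of $T_c$ and $K_c$ differ by at most $\varepsilon_n\mathrm P(\sigma>0)$.

**The chosen design:** Fix a design with $\mathrm{info}>\lambda$, and fix $\zeta>0$ with $(1+\zeta)\lambda<\mathrm{info}$. Run each of its probes with probability $(1+\zeta)\lambda_n/\mathrm{info}$, and otherwise make no query. For large $n$, this is feasible in step 5. Its estimated cost is $(1+\zeta+o(1))\lambda_n\,\mathrm{cost}/\mathrm{info}$. Optimizing over the fixed design and $\zeta$ gives
$$\widehat{\mathrm{cost}}(\hat\sigma)\le(\Gamma(\lambda)+o(1))\lambda_n,\qquad\text{and hence}\qquad\mathrm P(\hat\sigma_{ab}>0)=O(\lambda_n).\tag{4}$$

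**Wrong labels are not confirmed:** Suppose $\tilde\rho(i)=a$ and $\rho(i)=b\ne a$. The expectation of $e^{S_i(a)-S_i(b)}$ factors over the other endpoints $j$.

Every probe satisfies $\mathrm E_0e^{\ell(X^\sigma)}=\mathrm E_1e^{-\ell(X^\sigma)}=1$. By (4), a correctly labeled $j$ contributes a factor at most $1+\lambda_n\varepsilon_n$. Each of the at most $\gamma n$ mislabeled endpoints contributes at most $1+O(\lambda_ne^{Bm})$. The product is at most $e^{\varepsilon_nL}$. By Markov's inequality, $i$ is confirmed with probability at most
$$\exp(-L-L/m+\varepsilon_nL)=o(\delta/n).$$

**Most correct labels are confirmed:** Suppose $\tilde\rho(i)=\rho(i)=a$. At most $2\gamma n$ pairs at $i$ lie in $H$ or have a mislabeled endpoint. Each changes the mean of $S_i(a)-S_i(b)$ by $O(m\lambda_n)$. By step 5, this mean is at least $(1+2/m-\varepsilon_n)L$. By (4), the variance is $O(m^2L)$.

Chebyshev's inequality bounds the probability of nonconfirmation by $O(m^4/L)$. Including mislabeled items, the expected number of unconfirmed items is at most $\varepsilon_nn$.

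**Repair is correct:** The tapes and marks define $R_i$ for every item, whether or not it is confirmed. We bound its error without conditioning on verification.

Let $\rho(i)=a\ne b$. Since $\lambda<\lambda^*$, we can fix $s\in(0,1)$, $g\in(h(s),1)$ and $g'\in(h(1-s),1)$ with
$$\pi_a\ln g+\pi_b\ln g'<-\lambda.$$
Note that $\mathrm E_1e^{-s\ell(X^m)}=h_m(s)$ and $\mathrm E_0e^{s\ell(X^m)}=h_m(1-s)$. Factor $\mathrm E\,e^{s(R_i(b)-R_i(a))}$ over endpoints and apply Lemma A.1. For large $n$,
$$\mathrm P(R_i(b)\ge R_i(a))\le(1-w+wg)^{(\pi_a-o(1))n}(1-w+wg')^{(\pi_b-o(1))n}(1+we^{Bm+1})^{\gamma n}.$$
The last factor is at most $e^{\varepsilon_nwn}$. If $w=1$, the bound is $o(e^{-L})$ by the choice of $g,g'$. If $w=m\lambda_n$, it is $e^{-\Omega(mL)}=o(e^{-L})$.

A union bound over items and labels shows that the total error probability is $o(\delta)$.

**Sample complexity:** Step 1 makes $O(mn\sqrt{\ln n})=o(nL)$ queries in unconditional expectation. By (4), verification spends at most $(\Gamma(\lambda)+o(1))nL$ on pairs with correctly labeled endpoints, and $O(\gamma mnL)$ on the others. Marks are independent of verification, so repair costs at most $\varepsilon_nn\cdot mwn\le\varepsilon_nm^2nL=o(nL)$ in expectation. □

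### B.3 Proof of Theorem 5.2

**Part 1:** Averaging the terms in the definition of info with weights $\pi_a/(k-1)$ gives
$$\mathrm{info}\le\sum_a\pi_a^2K_1(\sigma_{aa})+\frac2{k-1}\sum_{a<b}\pi_a\pi_bK_0(\sigma_{ab}).\tag{5}$$
The right side is at most $2\max\{I_1,I_0/(k-1)\}\,\mathrm{cost}$.

Conversely, let $\pi_{\min}=\min_a\pi_a$. Run a probe $\sigma$ within cluster $a$ with probability $\pi_{\min}/\pi_a$, and make no queries across clusters. This design has info $\pi_{\min}K_1(\sigma)$ and cost $\pi_{\min}T_1(\sigma)/2$. Thus
$$\Gamma(\lambda)\le\frac{T_1(\sigma)}{2K_1(\sigma)}\qquad\text{whenever }\pi_{\min}K_1(\sigma)>\lambda.\tag{6}$$
For equal proportions, running $\sigma$ only across clusters gives the ratio $(k-1)T_0(\sigma)/(2K_0(\sigma))$. Optimizing over $\sigma$ proves the claim.

**Part 2:** For both standard oracles, $r_1\le d(p,q)$ and $r_0\le d(q,p)$, with equality at the empty word. Replace each probe of expected length $T$ by a single query made with probability $\zeta T$, for small $\zeta>0$. By (1), this does not increase cost/info. For these oracles, $\Gamma(0)$ is therefore the infimum over designs without repetition. Such designs have the same cost and info for every oracle with the given $p,q$.

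**Part 3:** Write $1^t$ for the word of $t$ ones. We have $P_1(1\mid1^t)=\mathrm E_1\theta^{t+1}/\mathrm E_1\theta^t\to\theta_1$. Fix $t$ for which this exceeds $\theta_0$. Query a pair $t$ times and, if all answers are ones, $N$ more times.

Given the initial ones, $P_1(1\mid X^j)$ has mean $P_1(1\mid1^t)$ under $P_1$ for every $j\ge t$. Also, $P_0(1\mid X^j)\le\theta_0$ always. Convexity of $d$ and (1) give
$$K_1\ge NP_1(1^t)\,d\big(P_1(1\mid1^t),\theta_0\big),\qquad T_1=t+NP_1(1^t).$$
Apply (6), let $N\to\infty$, and then let $t\to\infty$. □

## C ADDITIONAL DETAILS REGARDING MISSPECIFICATION

Exchanging yes and no exchanges $P_0$ and $P_1$. Hence $I_0=I_1$, and Theorem 5.2 gives
$$\frac1{2I_1}=\Gamma(0)\le\Gamma(\lambda)\le\frac1{2\varphi(\eta)}.\tag{7}$$

### C.1 Proof of Theorem 6.1

The supports are $[\Delta,1]$ and $[0,1-\Delta]$, and $\varphi(\eta)=D$. For a word with $y$ ones and $z$ zeros, a change of variables gives
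$$\int_0^{1-\Delta}\theta^y(1-\theta)^z\,d\theta\ge(1-\Delta)^{y+1}\int_0^1\theta^y(1-\theta)^z\,d\theta.$$
Thus $\ell(x)\le(y+1)D\le2D|x|$ for nonempty $x$. It follows that $I_1\le2D$, and (7) finishes the proof. □

### C.2 Proof of Theorem 6.2

The function $\varphi$ is strictly convex. Its values at $0$, $0.12$ and $0.13$ are approximately $0.3389$, $0.3380$ and $0.3402$, which locates $\eta_c$. The main step is to compute $I_1$.

**Lemma C.1.** *For $0<\eta\le0.15$, we have $I_1=D_\eta$, where $D_\eta=\max\{\varphi(0),\varphi(\eta)\}$.*

*Proof.* A single query and (7) give $I_1\ge D_\eta$. For the converse, we show that the second query loses more, relative to the rate $D_\eta$, than all later queries can regain.

After a word $x$ with $y$ ones and $z$ zeros, write $P_1(1\mid x)=0.7+u$ and $P_0(1\mid x)=0.3+v$. The likelihood $\theta^y(1-\theta)^z$ is log-concave, so the ratio of its values at $0.7+t$ and $0.3+t$ decreases in $t$. Hence $u\le v$. Also $0.7+u\ge0.3+v$, since shifting the prior interval to the right raises the posterior mean. Therefore
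$$r_1(x)\le\varphi(v).\tag{8}$$

**The second query:** After one answer, $(u,v)$ is either $\frac{\eta^2}3(\frac1{0.7},\frac1{0.3})$ or $-\frac{\eta^2}3(\frac1{0.3},\frac1{0.7})$. At $\eta=0.15$, both values of $r_1$ are below $0.318$. Convexity in $\eta^2$ gives
$$r_1(X^1)\le\varphi(0)-0.9\eta^2.\tag{9}$$

**Posterior means:** Put $W=z-7y/3$. A density proportional to $e^{-ct}$ on $[-b,b]$ has mean $-b\Lambda(cb)$, where $\Lambda(t)=\coth t-1/t$. On $[0,\infty)$, the function $\Lambda$ is concave and at most $t/3$. We claim that
$$v\ge-0.484\eta^2W^+.\tag{10}$$

Let $g(t)$ be the log-likelihood at $0.3+t$, and let $c=1.452W^+$. For $0\le t\le0.15$, convexity of artanh gives
$$g(t)-g(-t)=2y\operatorname{artanh}\frac t{0.3}-2z\operatorname{artanh}\frac t{0.7}\ge-2W\operatorname{artanh}\frac t{0.7}\ge-2ct.$$
Claim (10) says that $\int_{-\eta}^\eta(t+c\eta^2/3)e^{g(t)}dt\ge0$. Replacing $g(t)$ by $g(-t)-2ct$ for $t>0$ only lowers this integral. The exponent becomes $-ct+g_0(|t|)$, where $g_0(t)=g(-t)-ct$.

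The function $g_0$ is concave with $g_0'(0)=W/0.7-c\le0$, so it is nonincreasing. Thus $e^{g_0(|t|)}$ is a positive mixture of indicators of intervals $[-b,b]$ with $b\le\eta$. On each interval, the mean under $e^{-ct}$ is at least $-c\eta^2/3$. This proves (10).

If $W>0$, the log-likelihood has slope at most $-W/0.45$ on $[0.55,0.85]$. Hence $u\le-\eta\Lambda(W\eta/0.45)$. For $W\le6$, the argument of $\Lambda$ is at most $2$. Concavity and $\Lambda(2)>0.537$ give
$$u\le-0.596\eta^2W\qquad(0<W\le6).\tag{11}$$

**Later queries:** There are three cases.

- If $W\le0$, then $v\in[0,\eta]$. By (8), $r_1\le D_\eta$.
- If $0<W\le6$, put $t=\eta^2W\le0.135$. By (10) and (11), $r_1\le d(0.7-0.596t,\,0.3-0.484t)$. This convex function equals $\varphi(0)$ at $t=0$ and is below $0.336$ at $t=0.135$. Again $r_1\le D_\eta$.
- If $W>6$, then $r_1>D_\eta$ requires $v<0$. Since $\varphi(-0.15)<0.4285$, convexity gives $\varphi(v)-\varphi(0)\le0.6|v|$. We bound $|v|$ using (10) and $W\le6\cdot1.6^{W-6}$.

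In all cases,
$$(r_1(x)-D_\eta)^+\le0.105\,\eta^2\,1.6^W.$$
Given $\theta$, each answer multiplies the expectation of $1.6^W$ by at most $\kappa(\theta)=1.6-1.266\theta<1$. After a first answer of zero, $W=1$, and so
$$\sum_{t\ge2}\mathrm E_1\big[(r_1(X^t)-D_\eta)^+\mid X^1=0\big]\le0.168\,\eta^2\int\frac{1-\theta}{0.3}\,\frac{\kappa(\theta)}{1-\kappa(\theta)}\,dF_1(\theta).$$
The integrand is a product of positive, decreasing, convex functions, and is therefore convex. Its average is largest at $\eta=0.15$, where it equals
$$\frac1{0.3798}\Big(\frac{0.666}{0.3798}\ln\frac{0.4761}{0.0963}-1\Big)-1<3.8.$$
The sum is thus below $0.64\eta^2$. The same bound holds after a first answer of one, because $W$ is then smaller and $\theta$ is stochastically larger.

This possible gain is less than the loss in (9). The first query earns $\varphi(0)\le D_\eta$. By (1), every deterministic probe satisfies $K_1\le D_\eta T_1$, and so does every mixture of such probes. □

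Lemma C.1, (6) and (7) prove all of Theorem 6.2 except the limit in part 1.

For that limit, let $\eta<\eta_c$ and $0<\zeta<2\eta$. Let $P_0'$ be the tape law with bias uniform on $[q+\eta-\zeta,q+\eta]$. Then $P_0(x)\ge\frac\zeta{2\eta}P_0'(x)$ for every word.

Any bias $\theta$ under $P_1$ and any bias $\theta'$ under $P_0'$ satisfy $d(\theta,\theta')\le d_\zeta$, where $d_\zeta=d(p+\eta,q+\eta-\zeta)$. Joint convexity of KL divergence and Wald's identity give
$$K_1(\sigma)\le d_\zeta T_1(\sigma)+\ln(2\eta/\zeta).$$
By symmetry, the same holds for $K_0$ and $T_0$. Equation (5) now yields $\mathrm{info}\le2d_\zeta\,\mathrm{cost}+\ln(2\eta/\zeta)$. Hence $\liminf_{\lambda\to\infty}\Gamma(\lambda)\ge1/(2d_\zeta)$. Letting $\zeta\to0$ matches the upper bound in (7). □
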